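# Adversarially Robust Kernel SDU Learning at the Optimal Rate in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a kernel classifier from similar, dissimilar and unlabeled (SDU) data leads to an objective that can be non-convex and is non-smooth at the origin. Fan et al. (2024) give a bound of $O(T^{-1/4})$ on its squared gradient norm, using $T$ samples of each kind and $O(T^2)$ time. We obtain the rate $O(1/T)$ from the same samples, with $\widetilde O(T)$ kernel evaluations and $\widetilde O(T^{3/2})$ arithmetic operations. The result holds for every bounded kernel and needs neither convexity nor eigenvalue decay. The method finds a point that is stationary in a weak norm defined by nested Nyström subspaces, and then lifts it to a point that is stationary in the RKHS norm. A lower bound shows that the rate is optimal, and that the number of kernel evaluations is optimal up to logarithms.

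## 1 INTRODUCTION

SDU learning trains a binary classifier from same-class pairs, different-class pairs and unlabeled points (Shimada et al., 2021). Fan et al. (2024) made it robust to perturbations in kernel feature space. Their Theorem 3 states that a random-feature gradient method reaches expected squared gradient norm $O(T^{-1/4})$. The bound concerns an auxiliary sequence in the reproducing kernel Hilbert space (RKHS), which the computed predictor approximates.

Better rates are available without the adversarial term. Shi et al. (2021) report $O(T^{-1/2})$ for similar-unlabeled learning. One can also reach $O(1/T)$ by running SPIDER (Fang et al., 2018) on the full Gram matrix and applying uniform convergence of gradients (Foster et al., 2018). That route takes $T^{3/2}$ sample gradients, each of cost $T$. Even in a single Nyström subspace of dimension $\sqrt T$, it would take $T^{3/2}$ kernel evaluations and $T^2$ operations.

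Table 1: Guarantees for non-convex kernel learning from $O(T)$ samples, with fixed regularization.

| Method | Adversarial term | Rate | Kernel or feature evaluations | Arithmetic |
|---|---|---|---|---|
| Geng et al. (2019) | no | $T^{-1/4}$ | $T^2$ | $T^2$ |
| Fan et al. (2024) | yes | $T^{-1/4}$ | $T^2$ | $T^2$ |
| Shi et al. (2021) | no | $T^{-1/2}$ | $T^2$ | $T^2$ |
| SPIDER with uniform convergence | no | $T^{-1}$ | $T^2$ | $T^{5/2}$ |
| **This paper** | yes | $T^{-1}$ | $\widetilde O(T)$ | $\widetilde O(T^{3/2})$ |

We avoid these costs by estimating the expensive directions of the RKHS less accurately and moving along them more slowly. Our contributions are the following.

1. We prove the rate $O(1/T)$, with no logarithmic factor, at the costs shown in Table 1. The cost bounds improve on the other rows even without an adversary.
2. The guarantee applies to the function actually returned. It does not use the smooth-objective and spectral-radius assumptions of Fan et al. We show that the first of these fails in every nontrivial adversarial instance.
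3. We prove a lower bound that applies both to samples and to kernel evaluations.

## 2 PRELIMINARY

### 2.1 Problem Setting

Let $p_\pm$ be the class-conditional distributions and $\pi_\pm\in(0,1)$ the known priors, with $\pi_c=\pi_+-\pi_-\ne0$. Put $\pi_S=\pi_+^2+\pi_-^2$ and $\pi_D=2\pi_+\pi_-$. The three pointwise distributions are
$$p_S=\frac{\pi_+^2p_++\pi_-^2p_-}{\pi_S},\qquad p_D=\frac{p_++p_-}{2},\qquad p_U=\pi_+p_++\pi_-p_-.$$
We receive $T\ge2$ independent points from each, as do $T$ iterations of the method of Fan et al. The kernel $k$ has a separable RKHS $\mathcal H$, with norm $\|\cdot\|$ and feature map $\phi$.

### 2.2 Objective and Stationarity

For $\gamma\in[0,1]$, define the weights
$$(\omega_S^+,\omega_S^-)=\tfrac{(1-\gamma)\pi_S}{\pi_c}(\pi_+,-\pi_-),\qquad(\omega_U^+,\omega_U^-)=\tfrac{\gamma}{\pi_c}(\pi_+,-\pi_-),$$
$$(\omega_D^+,\omega_D^-)=\tfrac{\pi_D}{\pi_c}(-\gamma\pi_+-\pi_-,\ \pi_++\gamma\pi_-).$$
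Given a margin loss $\ell$, a regularization parameter $\lambda>0$ and a radius $\epsilon'\ge0$, the objective is
$$R(f)=\frac\lambda2\|f\|^2+\sum_{i\in\{S,D,U\}}\mathbb E_{p_i}\Big[\omega_i^+\ell\big(f(x)-\epsilon'\|f\|\big)+\omega_i^-\ell\big(-f(x)-\sigma\epsilon'\|f\|\big)\Big].\tag{1}$$
For nonincreasing $\ell$, the worst perturbation lowers the margin by $\epsilon'\|f\|$ for either label. Hence $\sigma=+1$ gives exactly the minimax problem (8) of Fan et al. Their printed reduction (9) has $\sigma=-1$. We allow both signs.

Let $P$ be the law of $z=(i,x)$, where $i$ is uniform and $x\sim p_i$. We also write $P$ for expectation under this law. Set
$$\psi_z(u,\rho)=3\omega_i^+\ell(u-\epsilon'\rho)+3\omega_i^-\ell(-u-\sigma\epsilon'\rho),$$
$$G_z(f,\rho)=\big(\partial_1\psi_z(f(x),\rho)\,\phi(x),\ \partial_2\psi_z(f(x),\rho)\big)\in\mathcal H\oplus\mathbb R.$$
Write $(g(f),b(f))=PG(f,\|f\|)$ and $\beta(f)=\lambda\|f\|+b(f)$. We measure stationarity by the slope of steepest descent,
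$$\chi(f)=\begin{cases}\|\nabla R(f)\|=\big\|g(f)+\beta(f)f/\|f\|\big\|,&f\ne0,\\ \big(\|g(0)\|-\beta(0)\big)_+,&f=0.\end{cases}\tag{2}$$
It equals the gradient norm wherever $R$ is differentiable.

Let $\widehat P$ be the empirical law of the $3T$ samples. Define $\widehat R,\hat g,\hat b,\hat\beta,\hat\chi$ by replacing $P$ with $\widehat P$, and put $\|f\|_T^2=\widehat Pf(x)^2$.

## 3 PROPOSED METHOD

The method uses the constants $\kappa,M,\mu$ of Section 4. Set
$$A=3M\max_i(|\omega_i^+|+|\omega_i^-|),\qquad\Lambda=\lceil96\ln T\rceil .$$
Let $m=2^J$ be the power of two in $[\Lambda^3\sqrt T,2\Lambda^3\sqrt T)$, and let $\delta=1/m$.

### 3.1 Nested Subspaces

Draw $\Lambda m$ centers independently from $\widehat P$. For $0\le j\le J$, let $V_j$ be the span of the features of the first $\Lambda2^j$ centers, with orthogonal projector $\Pi_j$. Put
$$Q_0=\Pi_0,\qquad Q_j=\Pi_j-\Pi_{j-1}\ \ (1\le j\le J),\qquad Q_{J+1}=I-\Pi_J.$$
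On $\mathcal H\oplus\mathbb R$, each $\Pi_j$ keeps the scalar coordinate, so that coordinate belongs to block $0$. Define
$$\Gamma=\sum_{j=0}^{J+1}2^jQ_j,\qquad\|f\|_+^2=\langle f,\Gamma f\rangle,\qquad\|f\|_-^2=\langle f,\Gamma^{-1}f\rangle .$$
These two norms are dual, and $\|f\|_-\le\|f\|\le\|f\|_+$. With $a_j=A\sqrt{2\kappa}\,2^{-j/2}$, the iterates will stay in
$$W=\{w\in V_J:\ \|Q_jw\|\le a_j/\mu\text{ for all }j\}.$$

### 3.2 Multilevel Gradient Estimator

Put $G^j_z(w)=G_z(\Pi_jw,\|w\|)$ and $\Delta^j=G^j-G^{j-1}$, with $G^{-1}=0$. Define
$$X^j=\Pi_{j-1}\Delta^j\ \ (1\le j\le J),\qquad Y^j=Q_jG^j\ \ (0\le j\le J).$$
These terms telescope:
$$\sum_jX^j+\sum_jY^j=\Pi_JG^J.\tag{3}$$
The term $X^j$ is small in mean square, while $Y^j$ is small and slowly varying in $\|\cdot\|_-$. We therefore refresh them on different schedules.

*Pool $j$* consists of $N_j=\Lambda m^22^{-j}$ independent draws from $\widehat P$, and $P_j$ is its empirical law. Let $n_j=m2^{-j}$. Give $F=X^j$ the period $q_F=n_j$, and $F=Y^j$ the period $q_F=m$. Each term has a running estimate, updated with fresh draws from $P_j$:

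- If $q_F$ divides $t$, reset the estimate to the mean of $F_z(w_t)$ over $q_Fn_j$ draws.
- Otherwise, add to it the mean of $F_z(w_t)-F_z(w_{t-1})$ over $n_j$ draws.

Let $v_t=(v_t^{\mathcal H},v_t^{\mathbb R})$ be the sum of these estimates.

### 3.3 Updating Rules

Obtain $u_t\in V_J$ by projecting each block $Q_jv_t^{\mathcal H}$ onto the ball of radius $a_j$. Put
$$p_t=\Gamma w_t-u_t,\qquad y(\nu)=(\Gamma+\mu+\nu)^{-1}p_t,\qquad y(\infty)=0,$$
$$c_t=\max\{\mu/2,\ (\lambda-\mu)\|w_t\|+v_t^{\mathbb R}\}.$$
Choose $\nu_t$ and $c_t'$ as follows.

- If $\epsilon'=0$, take $\nu_t=c_t'=0$.
- If $\epsilon'>0$ and $\|p_t\|\le c_t+\delta$, take $\nu_t=\infty$ and $c_t'=c_t+\delta$.
- Otherwise, find by bisection $\nu_t>0$ such that $c_t':=\nu_t\|y(\nu_t)\|\in[c_t,c_t+\delta]$.

Then set
$$y_t=y(\nu_t),\qquad d_t=\|y_t-w_t\|_+,\qquad w_{t+1}=w_t+\min\{1,\delta/d_t\}(y_t-w_t).\tag{4}$$

### 3.4 Algorithm

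Let $\tilde g(w)$ be the $\mathcal H$-component of $\sum_{j=0}^JP_j\Delta^j(w)$. No projection is applied to it, so it is a kernel expansion over the samples.

**Algorithm 1 (one run).**

1. Draw the pools and set $w_0=0$.
2. Perform the updates of Sections 3.2 and 3.3 for $t=0,\dots,m^2-1$.
3. Draw $\tau$ uniformly from $\{0,\dots,m^2-1\}$.
4. Return $d_\tau$ and the *lifted point* $h=-\tilde g(y_\tau)/(\mu+\nu_\tau)$, with $h=0$ if $\nu_\tau=\infty$.

**Algorithm 2.** Draw the centers. Run Algorithm 1 independently $\Lambda$ times on the same data and centers. Output the $h$ of the run with the smallest $d_\tau$.

## 4 CONVERGENCE ANALYSIS

We state the assumptions and results here and prove them in the appendix.

**Assumption 1.** *(Bounded kernel)* $k(x,x)\le\kappa$ for all $x$.

**Assumption 2.** *(Smooth loss)* $|\ell'|\le M$, and $\ell'$ is $L$-Lipschitz.

**Assumption 3.** *(Positive radial coefficient)* Either $\epsilon'=0$, in which case we set $\mu=\lambda$, or there is $\mu>0$ such that $\beta(f)\ge\mu(1+\|f\|)$ for all $f$.

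Fan et al. also use the first two assumptions; the Lipschitz continuity of $\ell'$ enters their Eq. (31). The third holds automatically for the minimax objective with the usual smooth losses, including the non-convex sigmoid loss.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $\epsilon'>0$. Put $K=\epsilon'L(\sqrt\kappa+\epsilon')$.*

1. *If $\sigma=+1$, $\ell$ is nonincreasing and $\ell'(0)<0$, then Assumption 3 holds for every $\lambda>0$.*
2. *If $\sigma=-1$, $\pi_c\ell'(0)<0$ and $\lambda>K$, then Assumption 3 holds.*
3. *For either sign, if $R$ is differentiable at $0$, then $\ell'(0)=0$ and $\chi(0)=0$.*

*In the first two cases, $\mu$ is explicit and independent of $p_\pm$.*

From now on, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\lambda,\mu,\kappa,M,L,\epsilon',\pi_+,\gamma$. The notation $\widetilde O$ also hides powers of $\log T$.

**Theorem 1.** *(Convergence in expectation) Under Assumptions 1–3, Algorithm 2 returns a kernel expansion $h\in\mathcal H$ over at most $3T$ points such that*
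$$\mathbb E\,\chi(h)^2=O(1/T).$$
*It uses $\widetilde O(T)$ kernel evaluations, $\widetilde O(T^{3/2})$ arithmetic operations and evaluations of $\ell'$, and $\widetilde O(T)$ memory in addition to the samples.*

**Remark 1.** Theorem 3 of Fan et al. assumes that $\nabla R$ is Lipschitz on $\mathcal H$. By Proposition 1(3), such an instance either has $\epsilon'=0$, and is covered by Theorem 1, or has $f=0$ as an exact stationary point. Thus Assumption 3 excludes none of their nontrivial instances.

**Theorem 2.** *(Lower bound) Take the logistic loss, $\lambda=1$, $\sigma=+1$, $\epsilon'\in[0,1/4]$ and $k(x,x')=xx'$ on $[-1,1]$. Consider a randomized method that receives any finite number of independent points from the three sources and adaptively inspects at most $T$ of them. Suppose that it outputs $h=h_0+\sum_l\alpha_l\phi(x_l)$. The sum may include uninspected points, but $h_0$ and $\alpha$ depend only on what was inspected and on internal randomness. Then, for some $p_\pm$,*
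$$\mathbb E\,\chi(h)^2\ge c/T,$$
*where $c>0$ depends only on $\pi_+$.*

**Remark 2.** A kernel evaluation inspects at most two points. Accuracy $O(1/T)$ therefore requires $\Omega(T)$ samples and $\Omega(T)$ kernel evaluations in the worst case.

## 5 CONCLUSION

Stationary points of the adversarial SDU objective can be learned at the optimal rate $1/T$, in subquadratic time and with a nearly optimal number of kernel evaluations. Unlike random-feature methods, our algorithm stores the samples and evaluates the kernel itself. The result is theoretical: $\lambda$ is fixed, the loss is smooth, and the logarithmic factors are large and unoptimized. We do not know whether the arithmetic exponent $3/2$ can be lowered.

# Supplementary Material

Part A discusses earlier work. Parts B, C and D prove Proposition 1, Theorem 1 and Theorem 2, respectively.

## A RELATED WORK

### A.1 Kernel and Adversarial Training

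The random-feature methods in Table 1 descend from Dai et al. (2014). Wu et al. (2021) and Ribeiro et al. (2025) study convex kernel problems with feature-space adversaries. Lemma 2 below is a standard Nyström estimate of the kind used by Rudi et al. (2015).

Improving a subspace solution by one application of the optimality map goes back to Sloan (1976). Zhang et al. (2013) and Lacotte et al. (2019) use this idea in regularized learning, and our lifting step builds on it.

### A.2 Stochastic Non-convex Optimization

Multilevel sampling is due to Heinrich (1998) and Giles (2008). Recursive gradient estimation comes from Nguyen et al. (2017), and its combination with short steps from Fang et al. (2018). Selecting among randomly stopped runs follows Ghadimi and Lan (2013). Lemma 1 adapts Foster et al. (2018).

Arora et al. (2023) prove a sample lower bound of the same order as Theorem 2 for general stochastic optimization. Cesa-Bianchi et al. (2015) prove kernel-evaluation lower bounds for convex learning.

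The new ingredients here are descent in the metric $\Gamma$, the two-schedule decomposition (3), and the passage from weak-norm to RKHS stationarity for a non-convex objective containing $\|f\|$.

## B PROOF OF PROPOSITION 1

Substituting the weights gives $\sum_i\omega_i^\pm p_i=\pi_\pm p_\pm$. Hence, with $\rho=\|f\|$,
$$b(f)=-\epsilon'\big[\pi_+\mathbb E_{p_+}\ell'(f(x)-\epsilon'\rho)+\sigma\pi_-\mathbb E_{p_-}\ell'(-f(x)-\sigma\epsilon'\rho)\big].$$
It follows that $\beta(0)=-\epsilon'\ell'(0)(\pi_++\sigma\pi_-)$ and $|b(f)-\beta(0)|\le K\rho$.

In case 1, $b\ge0$ and $\beta(0)>0$. Put $\rho_0=\beta(0)/(2K)$. If $\rho\le\rho_0$, then $\beta(f)\ge\lambda\rho+\beta(0)/2$. Otherwise $\beta(f)\ge\lambda(\rho+\rho_0)/2$. So we may take $\mu=\frac12\min\{\lambda,\lambda\rho_0,\beta(0)\}$.

In case 2, take $\mu=\min\{\beta(0),\lambda-K\}>0$.

For case 3, expand
$$R(f)=R(0)+\langle g(0),f\rangle+\beta(0)\|f\|+O(\|f\|^2).$$
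Differentiability forces $\beta(0)=0$. Since $\pi_++\sigma\pi_-\ne0$, we get $\ell'(0)=0$, and therefore $g(0)=0$. ∎

## C CONVERGENCE ANALYSIS

By Assumptions 1 and 2, $|\partial_1\psi_z|\le A$, $\|G_z\|\lesssim1$, and
$$\|G_z(f,\rho)-G_z(f',\rho')\|\lesssim|f(x)-f'(x)|+\epsilon'|\rho-\rho'|.\tag{5}$$
Let $B=(2A\sqrt\kappa+1)/\mu$. The set $W$ lies in the ball of radius $B$. We also have $J\lesssim\Lambda$ and $\|w\|_+\lesssim\sqrt\Lambda$ on $W$. The symbols $\varepsilon_l,\varepsilon_{lr}$ denote independent random signs.

### C.1 Sampling Error

**Lemma 1.** *Let $P'$ be any law of $z$, and let $P'_n$ be the empirical law of $n$ independent draws from it. Then*
$$\mathbb E\sup_{\|f\|\le B,\ 0\le\rho\le B}\|(P'_n-P')G(f,\rho)\|^2\lesssim1/n.$$

*Proof.* Write the norm as a supremum over unit vectors $(v,s)\in\mathcal H\oplus\mathbb R$. The quantity $\langle G_z(f,\rho),(v,s)\rangle$ is an $O(1)$-Lipschitz function of $(f(x),\rho,v(x),s)$ on the relevant range.

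Maurer (2016) shows that, for $K_0$-Lipschitz functions $F_l$ and vector-valued maps $\eta_l$,
$$\mathbb E\sup_\theta\sum_l\varepsilon_lF_l(\eta_l(\theta))\le\sqrt2K_0\,\mathbb E\sup_\theta\sum_{l,r}\varepsilon_{lr}\eta_{lr}(\theta).$$
Each of our four coordinates contributes $O(\sqrt n)$, because $\mathbb E\|\sum_l\varepsilon_l\phi(x_l)\|\le\sqrt{\kappa n}$. By symmetrization, the supremum of the norm has mean $O(n^{-1/2})$. Changing one draw changes it by $O(1/n)$, so the Efron–Stein inequality bounds its variance by $O(1/n)$. ∎

Applying the lemma to each of the three sources gives
$$Z:=\sup_{\|f\|\le B}\|(\widehat P-P)G(f,\|f\|)\|,\qquad\mathbb EZ^2\lesssim1/T.\tag{6}$$

### C.2 Geometry of the Subspaces

**Lemma 2.** *Fix the data and $j\ge0$. Let $P'$ be the empirical law of $n\ge\Lambda2^j$ independent draws from $\widehat P$, and put $\eta=\kappa2^{-j}$. With probability at least $1-6T^{-5}$, every $f\in\mathcal H$ satisfies*
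$$\tfrac12\big(\|f\|_T^2+\eta\|f\|^2\big)\le P'f^2+\eta\|f\|^2\le2\big(\|f\|_T^2+\eta\|f\|^2\big).$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Take $n$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $K_0$. Their average has spectrum in $[1/2,2]$, except with probability at most $2Ne^{-n/(8K_0)}$.

Work on the span of the data features, so that $N\le3T$, and let $\Sigma=\widehat P(\phi\otimes\phi)$. Apply the inequality to
$$(\Sigma+\eta)^{-1/2}\big(\phi(x)\otimes\phi(x)+\eta\big)(\Sigma+\eta)^{-1/2},$$
with $K_0=2^{j+1}$. The failure probability is at most $6Te^{-\Lambda/16}\le6T^{-5}$. A component of $f$ orthogonal to the data span contributes only to $\|f\|^2$, so it preserves both inequalities. ∎

Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for the first $\Lambda2^j$ centers, for all $j\le J$. Then $\Pr(\mathcal E^c)\lesssim\Lambda T^{-5}$.

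For $j\ge1$, the function $Q_jf$ vanishes on the centers that span $V_{j-1}$. On $\mathcal E$, the left inequality of Lemma 2 therefore gives
$$\|Q_jf\|_T^2\le2\kappa2^{-j}\|Q_jf\|^2\qquad(0\le j\le J+1),\tag{7}$$
where the case $j=0$ follows from Assumption 1. Moreover, $|\langle Q_j\hat g(f),v\rangle|\le A\|Q_jv\|_T$. Using (7), and Cauchy–Schwarz over the blocks, we obtain for all $f\in\mathcal H$
$$\|Q_j\hat g(f)\|\le a_j,\qquad\|\hat g(f)\|_+\lesssim\sqrt\Lambda,\qquad\|f\|_T\lesssim\sqrt\Lambda\,\|f\|_-.\tag{8}$$

In Sections C.3–C.5 we fix data and centers satisfying $\mathcal E$, and study one run.

### C.3 Accuracy of the Pools

Define
$$s_j^2=\sup_{w\in W}P_j\|\Delta^j(w)\|^2,\qquad Z_j=\sup_{w\in W}\|(P_j-\widehat P)\Delta^j(w)\|,$$
$$Z_j'=\sup_{w\in W}\|(P_j-\widehat P)G^j(w)\|,\qquad Z_*=\sum_{j=0}^JZ_j.$$

**Lemma 3.** *We have $\mathbb Es_j^2\lesssim4^{-j}$, $\ \mathbb E(Z_j')^2\lesssim2^j\delta^2$ and $\mathbb EZ_j^2\lesssim\Lambda\delta^2$. Consequently,*
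$$\sup_{w\in W}\|\tilde g(w)-\hat g(w)\|\le Z_*,\qquad\mathbb EZ_*^2\lesssim\Lambda^3\delta^2.$$

*Proof.* Lemma 1 gives the bound on $Z_j'$. This settles level $0$, since $Z_0=Z_0'$ and $s_0\lesssim1$. Now let $j\ge1$.

Since $N_j\ge\Lambda2^j$, Lemma 2 applies to pool $j$. When its conclusion holds, (5) and (7) give, for all $w\in W$,
$$P_j\|\Delta^j(w)\|^2\lesssim P_j(Q_jw)^2\le2\|Q_jw\|_T^2+\kappa2^{-j}\|Q_jw\|^2\lesssim4^{-j}.$$
Otherwise $s_j\lesssim1$. Since $T^{-5}\lesssim m^{-2}\le4^{-j}$, the bound on $\mathbb Es_j^2$ follows.

The map $\Delta_z^j(w)$ is an $O(1)$-Lipschitz function of $(\Pi_jw,\|w\|)$. These pairs form a bounded set in dimension at most $\Lambda2^j+1$. That set contains a $\delta$-net whose cardinality has logarithm $O(\Lambda^22^j)$.

For fixed vectors $\xi_l$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives
$$\Pr\Big(\Big\|\sum_l\varepsilon_l\xi_l\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_l\|\xi_l\|^2}\Big).$$
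Symmetrize, condition on the pool, take a union bound over the net, and integrate the tail. This yields
$$\mathbb EZ_j^2\le4\,\mathbb E\sup_{w\in W}\Big\|\frac1{N_j}\sum_l\varepsilon_l\Delta^j_{z_l}(w)\Big\|^2\lesssim\delta^2+\frac{\Lambda^22^j}{N_j}\,\mathbb Es_j^2\lesssim\Lambda\delta^2.$$
Finally, $\sum_j\Delta^j(w)=G(w,\|w\|)$ on $W$. The last two claims follow from this identity and Minkowski's inequality. ∎

### C.4 Descent in the Weak Norm

Put $\hat c(w)=\hat\beta(w)-\mu\|w\|$, and define the estimation error
$$e_t=\|u_t-\hat g(w_t)\|_-+|c_t'-\hat c(w_t)|.$$

**Lemma 4.** *The points $w_t,y_t$ always lie in $W$. If $Z\le\mu/2$, then*
$$\mathbb Ee_\tau^2\lesssim\Lambda^3\delta^2,\qquad\mathbb Ed_\tau\lesssim\Lambda^{3/2}\delta.$$

*Proof.* **Step 1: invariance.** If $w_t\in W$, then
$$\|Q_jy_t\|\le\frac{2^ja_j/\mu+a_j}{2^j+\mu}=\frac{a_j}\mu.$$
So $y_t\in W$, and $w_{t+1}\in W$ by convexity. This step does not use $\mathcal E$. By (4), we also have $\|w_{t+1}-w_t\|_+\le\delta$.

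**Step 2: estimation error.** Condition on the pools. Within one period, the error of the estimate of $P_jF(w_t)$ is a sum of martingale differences, so their second moments in $\|\cdot\|_-$ add.

For $F=X^j$, a single draw has second moment at most $s_j^2$, and an increment has norm $O(\delta)$. The mean squared error is therefore at most
$$\frac{s_j^2}{n_j^2}+n_j\frac{O(\delta^2)}{n_j}\lesssim(4^js_j^2+1)\delta^2.$$
For $F=Y^j$, the squared weak norms of a draw and of an increment are $O(2^{-j})$ and $O(2^{-j}\delta^2)$. The mean squared error is at most
$$\frac{O(2^{-j})}{mn_j}+m\frac{O(2^{-j}\delta^2)}{n_j}\lesssim\delta^2.$$

Replacing $P_j$ by $\widehat P$ costs, in the weak norm, at most $Z_j$ for $X^j$ and $2^{-j/2}Z_j'$ for $Y^j$. These bounds are uniform over $W$, so they hold even though $w_t$ depends on the pools.

By (3), the resulting means sum to $(\Pi_J\hat g(w_t),\hat b(w_t))$. By (8), the omitted block satisfies $\|Q_{J+1}\hat g(w_t)\|_-\lesssim\delta$. Lemma 3 and Minkowski's inequality over the $2J+1$ terms give
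$$\mathbb E\|v_t-(\hat g(w_t),\hat b(w_t))\|_-^2\lesssim\Lambda^3\delta^2.$$

By (8), projecting block $j$ onto the ball of radius $a_j$ does not increase its error. If $\epsilon'>0$, Assumption 3 gives $\hat c(w_t)\ge\mu-Z\ge\mu/2$. So the maximum defining $c_t$ does not increase the scalar error either, and $|c_t'-c_t|\le\delta$. If $\epsilon'=0$, then $c_t'=\hat c(w_t)=0$. Thus $\mathbb Ee_t^2\lesssim\Lambda^3\delta^2$ for every $t$.

**Step 3: descent.** Consider the convex function
$$M_t(y)=\langle u_t,y\rangle+c_t'\|y\|+\tfrac\mu2\|y\|^2.$$
The point $y_t$ minimizes $M_t(y)+\frac12\|y-w_t\|_+^2$ over $V_J$. Indeed, the optimality condition is $(\Gamma+\mu+\nu_t)y_t=p_t$ when $\nu_t<\infty$, and $\|p_t\|\le c_t'$ when $\nu_t=\infty$. Hence $M_t(y_t)\le M_t(w_t)-d_t^2/2$. By convexity,
$$M_t(w_{t+1})-M_t(w_t)\le-\tfrac12\min\{d_t^2,\delta d_t\}\le-\tfrac12\delta d_t+\tfrac12\delta^2.$$

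Write $\widehat R(f)=\frac\mu2\|f\|^2+\Psi(f,\|f\|)$, where
$$\Psi(f,\rho)=\tfrac{\lambda-\mu}2\rho^2+\widehat P\psi_z(f(x),\rho).$$
The gradient of $\Psi$ is $O(1)$-Lipschitz and equals $(\hat g(w),\hat c(w))$ at $(w,\|w\|)$. Using the duality of $\|\cdot\|_+$ and $\|\cdot\|_-$, we get
$$\widehat R(w_{t+1})-\widehat R(w_t)\le M_t(w_{t+1})-M_t(w_t)+\delta e_t+O(\delta^2)\le-\tfrac12\delta d_t+\delta e_t+O(\delta^2).$$
The function $\widehat R$ varies by $O(1)$ on $W$. Summing over the $m^2=\delta^{-2}$ steps gives
$$\frac1{m^2}\sum_td_t\lesssim\delta+\frac1{m^2}\sum_te_t.$$
Both claims follow because $\tau$ is uniform and independent of the iterates. ∎

### C.5 Lifting

**Lemma 5.** *The point $h$ returned by a run satisfies*
$$\hat\chi(h)\lesssim\xi:=\sqrt\Lambda\,(e_\tau+d_\tau)+md_\tau^2+Z_*.$$

*Proof.* Drop the subscript $\tau$, and put
$$q=\Gamma(w-y)-u,\qquad\zeta=\hat g(y)+q=(\hat g(y)-u)+\Gamma(w-y).$$
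By (5), (8) and the blockwise bounds on $u$,
$$\|\hat g(y)-u\|_-\lesssim e+d,\qquad\|\hat g(y)-u\|_+\lesssim\sqrt\Lambda.$$
Also $\|\Gamma(w-y)\|_-=d$ and $\|\Gamma(w-y)\|^2\le md^2$. In particular $\|\zeta\|_-\lesssim e+d$. Using $\|f\|^2\le\|f\|_-\|f\|_+$ and (8), we obtain
$$\|\zeta\|^2\lesssim\xi,\qquad|\langle\zeta,\hat g(y)\rangle|\lesssim\xi,\qquad\|\zeta\|_T\lesssim\xi.\tag{9}$$
Expanding $\|q\|^2=\|\zeta-\hat g(y)\|^2$ gives the first relation below. The definition of $e$ and (5) give the second:
$$\big|\|q\|^2-\|\hat g(y)\|^2\big|\lesssim\xi,\qquad\hat\beta(y)=\mu\|y\|+c'+O(\xi).\tag{10}$$

If $\nu<\infty$, put $C=\mu+\nu$. Then $q=Cy$, and
$$h-y=-\big(\zeta+\tilde g(y)-\hat g(y)\big)/C.$$
By (9) and Lemma 3,
$$\|h-y\|_T\lesssim\xi.\tag{11}$$

**Case 1: $\epsilon'=0$.** Here $C=\lambda$, so $\nabla\widehat R(h)=\hat g(h)-\tilde g(y)$. Its norm is $O(\xi)$ by (5), (11) and Lemma 3.

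**Case 2: $\epsilon'>0$ and $\nu=\infty$.** Here $h=y=0$, $\|q\|\le c'$ and $c'\ge\mu/2$. By (10), $\|\hat g(0)\|^2\le c'^2+O(\xi)$. Hence
$$\|\hat g(0)\|\le c'+O(\xi)\le\hat\beta(0)+O(\xi),$$
which is the claim.

**Case 3: $\epsilon'>0$ and $\nu<\infty$.** Now $\|q\|=C\|y\|=\mu\|y\|+c'\ge\mu/2$. Divide the first relation in (10) by $\|q\|+\|\hat g(y)\|$ and apply Lemma 3. This gives
$$\|\tilde g(y)\|=C\|y\|+O(\xi),$$
so $\big|\|h\|-\|y\|\big|\lesssim\xi$. Combining this with (5), (10) and (11), we get
$$\|\hat g(h)-\tilde g(y)\|\lesssim\xi,\qquad\big|\hat\beta(h)-\|\tilde g(y)\|\big|\lesssim\xi.$$
If $h\ne0$, then $h/\|h\|=-\tilde g(y)/\|\tilde g(y)\|$, so the two terms in (2) cancel up to $O(\xi)$. If $h=0$, then $\tilde g(y)=0$, and both $\|\hat g(0)\|$ and $|\hat\beta(0)|$ are $O(\xi)$. ∎

### C.6 Proof of Theorem 1

**Rate.** From here on, $d,e,Z_*,\xi$ refer to the selected run. Condition on data and centers satisfying $\mathcal E$. Bounding the selected value by the sum over all $\Lambda$ runs, Lemma 3 gives
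$$\mathbb EZ_*^2\lesssim\Lambda^4\delta^2\le1/T.$$

Suppose also that $Z\le\mu/2$. In the same way, Lemma 4 gives $\mathbb Ee^2\lesssim\Lambda^4\delta^2$. By Markov's inequality, there is a constant $K_1$ such that each run has $d_\tau\le K_1\Lambda^{3/2}\delta$ with probability at least $1/2$. The selected run therefore violates this bound with probability at most $2^{-\Lambda}\le T^{-66}$. Since $d\lesssim\sqrt\Lambda$ always, we get $\mathbb Ed^4\lesssim\Lambda^6\delta^4$. Consequently,
$$\mathbb E\xi^2\lesssim\Lambda^5\delta^2+m^2\Lambda^6\delta^4\lesssim\Lambda^6\delta^2\le1/T.$$

We now remove the conditioning. On every outcome,
$$\|h\|\le(A\sqrt\kappa+Z_*)/\mu,\qquad\chi(h)\lesssim1+Z_*\lesssim\Lambda.$$
There are three events to consider.

- If $\mathcal E$ holds, $Z\le\mu/2$ and $Z_*\le1$, then $\|h\|\le B$. By (2) and Lemma 5, $\chi(h)\le\hat\chi(h)+2Z\lesssim\xi+Z$.
- If $\mathcal E$ holds, but $Z>\mu/2$ or $Z_*>1$, then $\chi(h)\lesssim1+Z_*\lesssim Z+Z_*$.
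- The event $\mathcal E^c$ contributes $O(\Lambda^3T^{-5})$ to $\mathbb E\chi(h)^2$.

Together with (6), these bounds give $\mathbb E\chi(h)^2\lesssim1/T$.

**Preprocessing cost.** Factor the Gram matrix of the centers by Cholesky's method, keeping their order and skipping zero pivots. This gives an orthonormal basis adapted to $V_0\subseteq\dots\subseteq V_J$, using $O(\Lambda^2m^2)$ kernel evaluations and $O(\Lambda^3m^3)$ operations.

For each point of pool $j$, compute and store the coordinates of $\Pi_j\phi(x)$. This takes at most $\Lambda2^j$ kernel evaluations and one triangular solve of cost $O(\Lambda^24^j)$. A pool thus needs $O(\Lambda^2m^2)$ kernel evaluations and memory, and $O(\Lambda^3m^3)$ operations. No further kernel evaluations are made.

**Iteration cost.** Given $\|w_t\|$, a draw at level $j$ costs $O(\Lambda2^j)$. Each term uses at most $2n_j$ draws per step on average, including resets. It therefore costs $O(\Lambda m)$ per step.

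For the bisection, the function $\nu\mapsto\nu\|y(\nu)\|$ vanishes at $0$ and is $\|p_t\|$-Lipschitz. At $\nu=(m+\mu)\|p_t\|/\delta$, its value is at least $\|p_t\|-\delta>c_t$. Since $\|p_t\|\lesssim m$, it suffices to perform $O(\log m)$ bisections. The operator $\Gamma$ is diagonal in our basis, so a step costs $\widetilde O(m)$ on average.

The coefficients of $\tilde g(y_\tau)$ are obtained in one pass over the stored coordinates. There are $\Lambda$ runs of $m^2$ steps, and $m=\widetilde O(\sqrt T)$. This gives the stated costs. ∎

## D PROOF OF THEOREM 2

Let $p_-$ be the point mass at $-1$. For $\theta\in[1/8,1/4]$, let $p_+$ put masses $\theta,\ 1-2\theta,\ \theta$ on $0,\ 1/2,\ 1$. Identify $f(x)=wx$ with $w\in\mathbb R$. By the identity in Part B,
$$R_\theta(w)=\tfrac12w^2+\pi_+\mathbb E_{p_+}\ell(wx-\epsilon'|w|)+\pi_-\ell(w-\epsilon'|w|).$$
Since $\ell$ is convex and nonincreasing, $R_\theta$ is $1$-strongly convex. Hence $\chi(w)\ge|w-w_\theta|$, where $w_\theta$ is the minimizer.

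**Step 1: the minimizers are separated.** We have $R_\theta'(0+)\in[-1/2,-1/8]$, and $R_\theta''\in[1,5/4]$ on $(0,\infty)$. Thus $w_\theta\in[1/10,1/2]$.

For $w$ in this interval, put $H(x)=(x-\epsilon')\ell'(w(x-\epsilon'))$. Then $R_\theta'(w)$ is affine in $\theta$, with slope $\pi_+[H(0)-2H(1/2)+H(1)]$.

For $x\in[0,1]$, the number $r=w(x-\epsilon')$ satisfies $|r|\le1/2$. The logistic loss has $|\ell'''|\le\ell''$, so
$$H''(x)=w\big(2\ell''(r)+r\ell'''(r)\big)\ge\tfrac3{20}\ell''(\tfrac12).$$
The slope is therefore at least a positive absolute constant times $\pi_+$. Since $|R_{\theta'}'(w_\theta)|\le\frac54|w_\theta-w_{\theta'}|$, we obtain
$$|w_\theta-w_{\theta'}|\ge c_1\pi_+|\theta-\theta'|$$
for an absolute constant $c_1>0$.

**Step 2: uninspected points do not help.** Let the transcript consist of the internal randomness and the inspected points. Given the transcript, the other points keep their original laws. The means of $p_S,p_D,p_U$ do not depend on $\theta$. So $\bar h=\mathbb E_\theta[h\mid\text{transcript}]$ is the same function of the transcript for every $\theta$. By Jensen's inequality,
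$$\mathbb E_\theta\chi(h)^2\ge\mathbb E_\theta|\bar h-w_\theta|^2.$$

**Step 3: testing.** Take $\theta=1/8$ and $\theta'=\theta+c_2/\sqrt T$. A point from any source carries Kullback–Leibler divergence $O((\theta-\theta')^2)$. For a small absolute constant $c_2$, the chain rule and Pinsker's inequality put the two transcript laws within total variation $1/2$.

Under at least one of the two parameters, $\bar h$ is then at distance at least $|w_\theta-w_{\theta'}|/2$ from the minimizer with probability at least $1/4$. For that parameter,
$$\mathbb E\chi(h)^2\ge\frac{c_1^2c_2^2\pi_+^2}{16\,T}.\qquad∎$$
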